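# Sorcar: A Short Proof of the Linear Round Bound for Learning Conjunctive Invariants

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the convergence theorem of Neider, Saha, Garg, and Madhusudan for their invariant learner Sorcar. The theorem says that if some conjunction of $n \ge 1$ given predicates is an inductive invariant proving a program correct, then Sorcar finds one within $2n$ rounds against any honest teacher that enables progress. The proof observes that the conjectures are pairwise distinct and that each predicate occurs in consecutive conjectures. It needs no case analysis of counterexamples, covers all four variants of the algorithm, and counts the final, successful round. For one variant we show that the bound is attained.

**Keywords:** Invariant synthesis · Horn-ICE learning · Conjunctive formulas · Consecutive ones

## 1 Introduction

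A deductive proof of a program needs inductive invariants, and one way to find them is to learn them. A learner conjectures an invariant, a teacher checks it against the program, and a failed check yields a counterexample that constrains later conjectures. Every round calls a verifier, so the number of rounds is a central measure of cost.

**Houdini and Sorcar.** Suppose that the invariant must be a conjunction of predicates from a fixed set of size $n$. Houdini [3] starts with all predicates and only discards them, so it plainly needs only linearly many rounds. Neider, Saha, Garg, and Madhusudan [8] designed Sorcar to find smaller conjunctions. It keeps the largest set $X$ of predicates consistent with the counterexamples, together with a growing set $R$ of *relevant* predicates, and it conjectures $X \cap R$. Its conjectures can therefore both gain and lose predicates. The main result of [8], Theorem 2 there, is that $2n$ rounds nevertheless suffice, provided that a conjunctive invariant proving the program exists and the teacher is honest and enables progress.

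**The Original Proof.** The proof in [8] follows the internal state $(X,R)$. It shows that every counterexample either shrinks $X$ or enlarges $R$. This takes four cases: positive counterexamples, negative ones, Horn counterexamples that $X$ violates, and Horn counterexamples that $X$ respects. A separate argument then shows that the extreme state, in which $X$ is empty and $R$ contains every predicate, yields an invariant.

**A Shorter Proof.** We never ask what a counterexample does to the state. We use two properties of the conjectures themselves: none is repeated, and the rounds in which a given predicate occurs form an interval. Arrange the conjectures around a circle. Any two neighbors differ in some predicate, and each predicate accounts for at most two such differences. Hence there are at most $2n$ conjectures.

This count replaces both the four cases and the argument about the extreme state. It also includes the accepted conjecture, whereas the count in [8] is of state updates and, taken literally, permits $2n$ counterexamples followed by one more conjecture. We prove all auxiliary facts, including the correctness of the elimination procedure that computes $X$.

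### Related Work

The algorithm and the theorem are due to Neider et al. [8], as is the insight that monotone growth of $R$ keeps the number of rounds linear. Our proof relies on that insight too. The algorithm is presented again in [7, Sect. 2.2.1]. Our comparison is with the proof in [8], the only one known to us.

The learning model is the ICE framework of Garg et al. [5], in its extension to Horn counterexamples [1,2]. The elimination procedure is classical [6], and its use for invariants goes back to Houdini [3]. Lemma 1 below is thus standard, and Theorem 1 restates Theorem 1 of [8].

The interval property is the *consecutive ones property*, studied by Fulkerson and Gross [4], of the matrix recording which predicates occur in which conjectures. Our counting step is the folklore fact that $n \ge 1$ arcs cut a circle into at most $2n$ pieces. What we contribute is the observation that Sorcar's bound reduces to this fact.

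## 2 Background

Fix a program with set of configurations $\mathcal C$, and a set $\mathcal P$ of $n \ge 1$ predicates on $\mathcal C$. We identify a set $Y \subseteq \mathcal P$ with its conjunction and write $c \models Y$ if every predicate of $Y$ holds at $c$. We call $Y$ *adequate* if it is an inductive invariant that proves the program correct.

### 2.1 The Horn-ICE Learning Framework

As noted in [8], all three kinds of counterexample are Horn constraints, so we give them one notation. Let $\bot$ be a symbol with $\bot \not\models Y$ for every $Y$, including $Y=\emptyset$. A *counterexample* is a pair $(L,d)$ with $L \subseteq \mathcal C$ finite and $d \in \mathcal C \cup \{\bot\}$. A set $Y$ *violates* $(L,d)$ if
$$c \models Y \text{ for all } c \in L, \qquad\text{but}\qquad d \not\models Y .$$
A positive counterexample $c$ is the pair $(\emptyset,c)$, a negative one is $(\{c\},\bot)$, and a Horn counterexample is a pair $(L,c)$.

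A *sample* $\mathcal S$ is a finite set of counterexamples. Its size $|\mathcal S|$ is the number of occurrences of configurations in it. A set $Y$ is *consistent* with $\mathcal S$ if it violates no member of $\mathcal S$.

Learning starts with the empty sample. In each *round*, the learner conjectures a set $Y \subseteq \mathcal P$. If $Y$ is adequate, the teacher accepts it and the run ends. Otherwise the teacher adds a counterexample to the sample. The learner may also *abort* instead of making a conjecture. The teacher

- *enables progress* if each counterexample is violated by the conjecture it answers;
- is *honest* if no counterexample is violated by an inductive invariant that proves the program correct.

### 2.2 The Elimination Algorithm

Given $\mathcal S$, start with $X=\mathcal P$. While $X$ violates some $(L,d) \in \mathcal S$, abort if $d=\bot$, and otherwise delete from $X$ the predicates that are false at $d$. When no violation remains, return $X$.

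**Lemma 1.** *The elimination algorithm performs at most $n$ deletion steps. If it aborts, no subset of $\mathcal P$ is consistent with $\mathcal S$. Otherwise it returns a consistent set that contains every consistent subset of $\mathcal P$.*

*Proof.* Each deletion step removes a predicate, since $d \not\models X$. A returned set is consistent by the loop condition. Now let $Z \subseteq \mathcal P$ be consistent, so that $Z \subseteq X$ initially. Whenever $Z \subseteq X$ and $X$ violates $(L,d)$, every configuration in $L$ satisfies $Z$, and hence $d \models Z$. Thus the algorithm neither aborts nor deletes a predicate of $Z$. $\square$

The presentation in [8] orders the steps differently but specifies the same result, namely the largest consistent set if there is one.

## 3 The Sorcar Horn-ICE Learning Algorithm

Algorithm 1 is the algorithm of [8] in our notation. The set $V$ merges the two sets of violated negative and Horn counterexamples used there. (A subset of $X$ cannot violate a positive counterexample in $\mathcal S$.)

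The function `Relevant-Predicates` is a parameter. We require only that it return a subset of $\mathcal P$ containing a predicate outside $R$. Section 3.3 checks this for the four choices proposed in [8].

**Algorithm 1.** Sorcar [8]

```
Procedure Sorcar-Passive(S, R):
    X ← result of the elimination algorithm on S   (abort if it aborts)
    while X ∩ R is not consistent with S do
        V ← the counterexamples in S that X ∩ R violates
        R ← R ∪ Relevant-Predicates(V, X, R)
    return (X ∩ R, R)

static R ← ∅
Procedure Sorcar-Iterative(S):                     // called once per round
    (Y, R) ← Sorcar-Passive(S, R)
    return Y
```

### 3.1 The Passive Sorcar Algorithm

**Theorem 1 (Passive Sorcar algorithm).** *`Sorcar-Passive` aborts if no subset of $\mathcal P$ is consistent with $\mathcal S$, and otherwise returns a consistent conjunction. If predicates are evaluated in constant time and each call of `Relevant-Predicates` takes time at most $f$, then its running time on a nonempty sample is $O(n^2|\mathcal S|+nf)$.*

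*Proof.* Lemma 1 determines when the procedure aborts. The loop exits only with a consistent set. It runs at most $n$ times, because each pass enlarges $R$, and $R=\mathcal P$ makes $X \cap R=X$ consistent. Elimination and the loop together scan the sample $O(n)$ times, at cost $O(n|\mathcal S|)$ per scan. $\square$

### 3.2 The Iterative Sorcar Algorithm

**Theorem 2 (Iterative Sorcar algorithm).** *Let $|\mathcal P|=n \ge 1$. Against a teacher that enables progress, Sorcar makes at most $2n$ conjectures. If the teacher is also honest and some subset of $\mathcal P$ is adequate, then the last conjecture is adequate. If no subset is adequate, Sorcar aborts.*

*Proof.* Suppose that a run begins with $m \ge 2$ conjectures $Y_1,\dots,Y_m$. Write $Y_i=X_i \cap R_i$, using the values of $X$ and $R$ when $Y_i$ is conjectured. Each conjecture is consistent with all counterexamples received before it.

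*The conjectures are distinct.* For $i<j$, the counterexample of round $i$ is violated by $Y_i$ but not by $Y_j$.

*Each predicate occurs in an interval of rounds.* Let $i<j<k$. Since $R$ only grows, $Y_i \subseteq R_j$. Since $Y_k$ is consistent with the sample from which $X_j$ was computed, Lemma 1 gives $Y_k \subseteq X_j$. Therefore
$$Y_i \cap Y_k \;\subseteq\; R_j \cap X_j \;=\; Y_j .$$

Now close the sequence into a circle by putting $Y_{m+1}=Y_1$. Going once around, each predicate enters at most once and leaves at most once, while every step changes the conjecture. With $\triangle$ denoting symmetric difference,
$$m \;\le\; \sum_{i=1}^{m} |Y_i \,\triangle\, Y_{i+1}| \;\le\; 2n .$$

So every run ends, by acceptance or by an abort. If an adequate set exists and the teacher is honest, that set is consistent with every sample, and Sorcar cannot abort. If none exists, the teacher cannot accept. $\square$

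The assumption $n \ge 1$ matters only because we count the accepting round. For $n=0$, the sole conjunction is *true*, and if it is adequate it is accepted without any counterexample.

### 3.3 Computing Relevant Predicates

It remains to check that the four variants of [8] meet our requirement on `Relevant-Predicates`. For $(L,d) \in V$, put
$$A_{(L,d)}=\{\,p \in X \setminus R \mid p \text{ is false at some } c \in L\,\}.$$
This set is nonempty. Indeed, $d \not\models X \cap R$ implies $d \not\models X$. Since $X$ is consistent, some $p \in X$ must be false at some $c \in L$. Moreover $p \notin R$, because $c \models X \cap R$.

The variants choose from these sets as follows:

- `Max` returns their union.
- `First` returns the least element of each, under a fixed order on $\mathcal P$.
- `Min` returns a hitting set of minimum size.
- `Greedy` builds a hitting set by repeatedly taking a predicate that lies in the most sets not yet hit.

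As $V \ne \emptyset$, each variant returns a nonempty subset of $X \setminus R$. Theorems 1 and 2 therefore apply to all four. For `Max`, `First`, and `Greedy`, the cost $f$ is polynomial in $n$ and $|\mathcal S|$, and hence so is the learner's work in each round. We make no such claim for `Min`, which solves an NP-hard problem.

## 4 Tightness of the Bound

The following example is not needed for Theorem 2. It shows that the bound cannot be lowered at this level of generality.

**Proposition 1.** *For every $n \ge 1$, there are a program, $n$ predicates, and an honest teacher enabling progress for which the variant `First` has its conjecture accepted in round $2n$ and no earlier.*

*Proof.* Take Boolean variables $x_1,\dots,x_n$ and predicates $p_1<\dots<p_n$, where $p_i$ states that $x_i$ is true. The program is `while (*) skip`, with precondition and postcondition $p_n$. Every inductive invariant proving it correct is equivalent to $p_n$, so the only adequate set is $\{p_n\}$.

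In round $i$, for $1 \le i \le n$, the conjecture is $\{p_1,\dots,p_{i-1}\}$. The teacher returns the negative counterexample in which exactly $x_1,\dots,x_{i-1}$ are true. This leaves $X=\mathcal P$ and makes `First` add $p_i$ to $R$.

In round $n+i$, for $1 \le i \le n$, we have $R=\mathcal P$ and the conjecture is $\{p_i,\dots,p_n\}$. If $i<n$, the teacher returns the positive counterexample in which only $x_i$ is false, which removes $p_i$ from $X$. If $i=n$, the teacher accepts.

Each counterexample is violated by the conjecture it answers and is not violated by $p_n$. So the teacher enables progress and is honest. $\square$

## 5 Conclusion

Sorcar's round bound follows from two facts about its conjectures: they never repeat, and a predicate that has been dropped never returns. The count uses nothing about the rule for choosing relevant predicates, or about which kind of counterexample the teacher returns. Any learner of conjunctions over $n \ge 1$ predicates with these two properties makes at most $2n$ conjectures.
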